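\documentclass[fleqn]{article}
\usepackage[top=1in,bottom=1.25in,left=1in,right=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ob}{\mathcal{O}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf A Short Proof of the Observability Vector Condition\\ for Sensorless Electric Drives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensorless drive has to recover the rotor position and speed from its winding currents and voltages. Koteich, Duc, Maloum and Sandou stated that a synchronous machine is locally (weakly) observable when its nonzero \emph{observability vector} turns, in the rotor frame, at a speed different from the rotor speed. Their proof uses a determinant found by computer algebra and, for a wound rotor, an approximation. This paper gives a short proof that uses neither: the flux equation is linearized and an imaginary part is taken. The proof applies to the standard unsaturated model with a salient or excited rotor, which includes all the synchronous machines they study. The same argument gives their condition for induction machines with nonzero rotor flux.
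\end{abstract}

\section{Introduction}
An electric drive can run without a shaft sensor only if its electrical signals determine its mechanical state. This can fail, typically at standstill for synchronous machines (SMs) and at zero stator frequency for induction machines (IMs). An observability condition identifies operating points at which it does not fail.

For SMs, Proposition 3.1 of \citet{K16} gives one condition for the salient wound rotor machine (WRSM), the interior and surface permanent magnet machines (IPMSM, SPMSM) and the reluctance machine (SyRM). It reads $\omega_\Ob\neq\omega$, where $\omega$ is the electrical rotor speed and $\omega_\Ob$ is the angular velocity, in the rotor frame, of an explicit vector $\Psi_\Ob$ built from the currents. That proposition is the subject of this paper.

\subsection{State-of-the-art of the observability vector condition}
\citet{V13} applied the rank criterion of \citet{HK77} to permanent magnet machines and expressed the determinant in the rotor frame. \citet{K15a} recognized in it the angular velocity of a vector, and \citet{K15b,K16} extended this reading to the other SMs. Their proof solves the model for the current derivatives and evaluates a minor of the resulting Jacobian with symbolic software. The minor is rewritten in rotor coordinates and rearranged until the derivative of an arctangent appears. For the WRSM an extra factor remains, and it is approximated by $1$ \citep[eq.~(28)]{K16}. At nonzero speed, the WRSM condition is thus obtained only approximately.

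The closest work in method is \citet[Section II-E]{J12}. It linearizes the flux model of a possibly saturated permanent magnet machine about a trajectory with constant speed and constant rotor-frame currents, which is the case $\omega_\Ob=0$. Without saturation, the vector $\Phi$ used there is the complex conjugate of $\Psi_\Ob$. The same vector is the \emph{auxiliary flux} of observer design \citep{H18}. Thus neither linearizing the flux model nor the role of this vector is new here. Complex currents are used to study observability by \citet{B10}.

For the IM with unknown load torque, the observability condition goes back to \citet{C00}, and its angular form is given in \citet[Section 4]{K16}. \citet{I04} study pairs of IM trajectories that share their currents and voltages. The argument below is an infinitesimal version of that idea.

\subsection{Paper contribution}
The proof rests on one observation, valid along any trajectory. A perturbation that changes neither the voltages nor the currents can only shift each flux by a constant. In a brushless SM, a position error shifts the stator flux along a direction that turns at the speed $\omega-\omega_\Ob$. If that speed is nonzero, the shift can be constant only if the error is zero. A field winding adds one equation, which reduces the WRSM to the same computation.

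No inverse matrix, determinant or approximation is needed. The condition $\omega_\Ob\neq\omega$ is thereby proved exactly for the WRSM as well. The first-order observability matrix used in the earlier proofs cannot give this, since it loses rank at some points where the condition holds (Remark~\ref{rem:second}).

Section 2 states the rank condition in the form used here, with DC machines as an example. Section 3 contains the main proof, and Section 4 treats the IM. The models are those of \citet{K16}: the magnetic circuit is linear and lossless, the AC windings are sinusoidally distributed, and the parameters are known constants.

\section{Observability analysis of dynamical systems}
Consider a $C^\infty$ system
\[
\dot x=f(x,u),\qquad y=h(x),\qquad x(0)=x_0\in\mathbb{R}^n,
\]
driven by a given $C^\infty$ input $u(t)$. Near $t=0$ the solution is a smooth function of $(t,x_0)$.

\subsection{Rank condition and variations}
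\begin{definition}[Observability rank condition]
The observability matrix of order $k$, written $\Ob_k$, is the Jacobian of the map $x_0\mapsto\big(y(0),\dot y(0),\dots,y^{(k)}(0)\big)$. The rank condition holds at $x_0$ if some $\Ob_k$ has rank $n$ there.
\end{definition}

Under the rank condition, the inverse function theorem makes this map injective near $x_0$. Any two distinct states near $x_0$ then give different outputs on every interval $[0,T]$, however short. In particular the system is locally weakly observable at $x_0$ in the sense of \citet{HK77}. For a constant input, $y^{(k)}(0)$ is the Lie derivative $\mathcal{L}_f^kh(x_0)$, and $\Ob_k$ consists of the first $k+1$ block rows of the usual observability matrix.

\begin{remark}
As in the proof of \citet{K16}, ``locally observable'' has this weak meaning. Distant states need not be distinguishable: the SyRM model is unchanged by a rotation of the rotor through the electrical angle $\pi$.
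\end{remark}

The rank will be found from the kernel. Fix $\xi\in\mathbb{R}^n$ and start the system at $x_0+\varepsilon\xi$, keeping the same input. The \emph{variation} $\delta g(t)$ of a quantity $g(t)$ is its derivative in $\varepsilon$ at $\varepsilon=0$. The operation $\delta$ obeys the chain rule and commutes with $d/dt$, and $\delta u=0$, $\delta x(0)=\xi$. Since $\Ob_2\,\xi=(\delta y,\delta\dot y,\delta\ddot y)(0)$, the matrix $\Ob_2$ has rank $n$ if and only if
\begin{equation}\label{test}
\delta y(t)=O(t^3)\quad\Longrightarrow\quad\delta x(0)=0 .
\end{equation}
All functions of $t$ below are smooth, so the derivative of an $O(t^k)$ term is $O(t^{k-1})$.

\subsection{Introductory example: DC machines}
A DC machine with measured current $i_a$, speed $\Omega$ and load torque $T_l$ obeys
\[
L\frac{di_a}{dt}=v-Ri_a-\varphi\,\Omega,\qquad J\dot\Omega=\varphi\, i_a-f_v\Omega-T_l,\qquad \dot T_l=0 .
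\]
The field flux $\varphi$ is constant for a permanent magnet machine and proportional to $i_a$ for a series machine. Suppose $\varphi(0)\neq0$ and $\delta i_a=O(t^3)$. The first equation gives $\delta\Omega=O(t^2)$, and the second then gives $\delta T_l=0$. By \eqref{test} the machine is locally observable.

\section{Observability analysis of synchronous machines}

\subsection{SM model}
Stator quantities are written as complex numbers in the stationary frame, with $j^2=-1$. Let $\theta$ be the electrical rotor position. The rotor-frame currents are defined by $i_s=e^{j\theta}(i_{sd}+ji_{sq})$. The stator and field fluxes are
\begin{equation}\label{flux}
\psi_s=L_0\,i_s+\tfrac12L_\Delta e^{2j\theta}\,\overline{i_s}+(M_fi_f+\psi_r)e^{j\theta},
\qquad
\psi_f=L_fi_f+M_f\re\big(e^{-j\theta}i_s\big).
\end{equation}
Here $L_0=(L_d+L_q)/2$ and $L_\Delta=L_d-L_q$ come from the direct and quadrature inductances, $L_f$ and $M_f$ are the self and mutual inductances of the field winding, and $\psi_r$ is the magnet flux. The dynamics are
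\begin{equation}\label{volt}
\dot\psi_s=v_s-R_si_s,\qquad \dot\psi_f=v_f-R_fi_f,\qquad \dot\theta=\omega,\qquad\dot\omega=0 .
\end{equation}
The voltages are the input and the currents $(i_s,i_f)$ are the output. The inductance matrix is positive definite, so these equations define a smooth system with state $(i_s,i_f,\omega,\theta)$.

The WRSM has $\psi_r=0$. Allowing $\psi_r\neq0$ also covers hybrid excitation. For the brushless machines, set $M_f=0$ and delete the field variables and their equations. The SPMSM then has $L_\Delta=0$, and the SyRM has $\psi_r=0$.

The rotor is called \emph{salient} if $L_\Delta\neq0$ and \emph{excited} if $M_fi_f+\psi_r\neq0$. Among the machines studied by \citet{K16}, the SPMSM is excited and the others are salient.

\subsection{The observability vector condition}
The observability vector is
\[
\Psi_\Ob=\Psi_{\Ob d}+jL_\Ob\, i_{sq},\qquad \Psi_{\Ob d}=L_\Delta i_{sd}+M_fi_f+\psi_r ,
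\]
where $L_\Ob=L_\Delta-M_f^2/L_f$ for a wound rotor and $L_\Ob=L_\Delta$ otherwise. The constant $L_\Ob$ is written $\sigma_\Delta L_\Delta$ in \citet{K16}. The angle $\theta_\Ob$ of this vector is defined when $\Psi_\Ob\neq0$, and its angular velocity is then
\[
\omega_\Ob=\dot\theta_\Ob=\im\big(\dot\Psi_\Ob/\Psi_\Ob\big).
\]

\begin{proposition}\label{main}
Suppose that, at $t=0$, the rotor is salient or excited, $\Psi_\Ob\neq0$, and
\[
\omega_\Ob\neq\omega .
\]
Then $\Ob_2$ has full column rank, and the synchronous machine is locally observable.
\end{proposition}

\begin{proof}
Let the variations of the currents $i_s,i_f$ be $O(t^3)$. By \eqref{test}, it suffices to show that $\delta\theta=\delta\omega=0$ at $t=0$. Differentiating \eqref{flux} with $i_s$ and $i_f$ fixed gives
\[
\frac{\partial\psi_s}{\partial\theta}=je^{j\theta}\big(\Psi_{\Ob d}-jL_\Delta i_{sq}\big),\qquad
\frac{\partial\psi_f}{\partial\theta}=M_fi_{sq}.
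\]
In terms of the real functions $a=\Psi_{\Ob d}\,\delta\theta$ and $b=i_{sq}\,\delta\theta$, this means
\[
\delta\psi_s=je^{j\theta}(a-jL_\Delta b)+O(t^3),\qquad \delta\psi_f=M_fb+O(t^3).
\]
By \eqref{volt}, the time derivatives of $\delta\psi_s$ and $\delta\psi_f$ are $O(t^3)$. Hence
\begin{equation}\label{ab}
\dot a+\omega L_\Delta b=O(t^2),\qquad L_\Delta\dot b-\omega a=O(t^2),\qquad M_f\dot b=O(t^2).
\end{equation}

\emph{At $t=0$, the first two relations remain true with $L_\Ob$ in place of $L_\Delta$.} If $M_f=0$, the two constants are equal. If $M_f\neq0$, then $\dot b(0)=0$, and it is enough to show that $b(0)=0$ when $\omega(0)\neq0$. In that case the last two relations give $a=O(t^2)$, and the first gives $L_\Delta b(0)=0$. This settles the salient case. A non-salient rotor is excited, so $\Psi_{\Ob d}(0)\ne0$, and $a(0)=0$ forces $\delta\theta(0)=0$ and $b(0)=0$.

Since $a+jL_\Ob b=\Psi_\Ob\,\delta\theta$, the two relations now say that, at $t=0$,
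\[
\frac{d}{dt}\big(\Psi_\Ob\,\delta\theta\big)=j\omega\,\Psi_\Ob\,\delta\theta,
\qquad\text{that is,}\qquad
\delta\omega+\Big(\frac{\dot\Psi_\Ob}{\Psi_\Ob}-j\omega\Big)\delta\theta=0 .
\]
The imaginary part is $(\omega_\Ob-\omega)\,\delta\theta=0$. So $\delta\theta=0$, and then $\delta\omega=0$.
\end{proof}

The following remarks compare the proposition with the earlier statements. The proof does not depend on them.

\begin{remark}
The hypotheses involve only the state and the voltages at $t=0$. Holding the voltages constant therefore gives the rank condition in its Lie derivative form. Also, the equation $\dot\omega=0$ was never used. It may be replaced by any known smooth law $\dot\omega=g(x)$, such as the one in \citet{K15b}.
\end{remark}

\begin{remark}\label{rem:moving}
If $M_f\neq0$ and $\omega(0)\neq0$, the proof shows that $a$, $b$, $\dot a$ and $\dot b$ all vanish at $t=0$. So do $\Psi_\Ob\,\delta\theta$ and its derivative, and hence $\delta\theta$ and $\delta\omega$. For a moving wound rotor, the hypothesis $\omega_\Ob\neq\omega$ can thus be dropped from Proposition~\ref{main}.
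\end{remark}

\begin{remark}
The determinant condition of \citet{K16}, before approximation, follows in the same way. Their square matrix keeps the rows of $\Ob_1$ that come from the currents and from $di_s/dt$. A vector in its kernel has $\delta i_s=O(t^2)$ and $\delta i_f=O(t)$. At $t=0$ the field equation gives $L_f\,d(\delta i_f)/dt=-M_f\dot b$, which adds $-(M_f^2/L_f)e^{j\theta}\dot b$ to the derivative of $\delta\psi_s$. The stator equation becomes
\[
\dot a+\omega L_\Delta b=0,\qquad L_\Ob\dot b-\omega a=0 .
\]
This linear system in $(\delta\omega,\delta\theta)$ has only the zero solution when
\[
\omega\big(\Psi_{\Ob d}^2+L_\Ob L_\Delta i_{sq}^2\big)+L_\Ob\Big(\dot\Psi_{\Ob d}\,i_{sq}-\Psi_{\Ob d}\frac{di_{sq}}{dt}\Big)\neq0 .
\]
Up to a nonzero constant factor, the left side is their determinant (26). For brushless machines it equals $|\Psi_\Ob|^2(\omega-\omega_\Ob)$, so $\Ob_1$ already suffices in Proposition~\ref{main}.
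\end{remark}

\begin{remark}\label{rem:second}
For the WRSM, $\Ob_1$ does not suffice, even with all six rows. Let $M_f$, $L_\Delta$ and $L_\Ob$ be nonzero. At $t=0$, take
\[
\omega\neq0,\qquad i_{sq}\neq0,\qquad \frac{di_{sq}}{dt}=0,\qquad \Psi_{\Ob d}=0,\qquad \dot\Psi_{\Ob d}=-\omega L_\Delta i_{sq}.
\]
This is possible because the voltages can impose any current derivatives. Then $\omega_\Ob=\omega L_\Delta/L_\Ob\neq\omega$. Now vary only the initial position. The three left sides in \eqref{ab} vanish at $t=0$, so the variation of \eqref{volt} says that the inductance matrix annihilates $\delta\dot y(0)$. Thus $\delta y(0)=\delta\dot y(0)=0$, and $\Ob_1$ has a nonzero kernel.
\end{remark}

\begin{remark}
A wound rotor that is neither salient nor excited lies outside the setting of \citet{K16}, where $\sigma_\Delta$ requires $L_\Delta\ne0$. It has to be excluded. Take $L_\Delta=\psi_r=0$, $M_f\neq0$, $i_f\equiv0$, $i_s=jIe^{j\omega t}$ and $\theta=\theta_0+\omega t$, with $I$ real and $I\omega\neq0$. Then $\psi_s=L_0i_s$ and $\psi_f$ is constant, so every $\theta_0$ gives the same currents and voltages. Yet for $\theta_0=0$ the vector $\Psi_\Ob=jL_\Ob I$ is nonzero and $\omega_\Ob=0\neq\omega$.
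\end{remark}

\section{Observability analysis of induction machines}
The same argument applies to the IM, with the speed error in the role of the position error.

\subsection{IM model}
The state consists of the complex stator current $i_s$ and rotor flux $\Psi_r$ in the stationary frame, the electrical speed $\omega_e$ and the resistant torque $T_r$. Only $i_s$ is measured. With $\gamma=1/\tau_r-j\omega_e$, the model is
\begin{subequations}
\begin{align}
L_\sigma\frac{di_s}{dt}&=v_s-R_\sigma i_s+k_r\gamma\Psi_r,\label{im1}\\
\dot\Psi_r&=-\gamma\Psi_r+\frac{M}{\tau_r}\,i_s,\label{im2}\\
J\dot\omega_e&=p^2k_r\im\big(\overline{\Psi_r}\,i_s\big)-p\,T_r,\qquad \dot T_r=0.\label{im3}
\end{align}
\end{subequations}
The parameters $L_\sigma,R_\sigma,k_r,M,\tau_r,J,p$ are positive constants.

\subsection{IM observability without speed measurement}
When $\Psi_r\neq0$, let $\omega_s=\im(\dot\Psi_r/\Psi_r)$ be the angular velocity of the rotor flux.

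\begin{proposition}
Suppose that, at $t=0$, $\Psi_r\neq0$ and
\begin{equation}\label{imcond}
\omega_s+\frac{d}{dt}\arctan(\tau_r\omega_e)\neq0 .
\end{equation}
Then $\Ob_2$ has rank $6$, and the induction machine is locally observable.
\end{proposition}

\begin{proof}
Put $W=\Psi_r/\gamma$. Since $\arg\gamma=-\arctan(\tau_r\omega_e)$, the left side of \eqref{imcond} is $\im(\dot W/W)$.

Let $\delta i_s=O(t^3)$. By \eqref{im1}, $\delta(\gamma\Psi_r)=O(t^2)$, which means $\delta\Psi_r=jW\delta\omega_e+O(t^2)$. By \eqref{im2}, $\delta\dot\Psi_r=O(t^2)$. Hence, at $t=0$,
\[
\frac{d}{dt}\big(W\delta\omega_e\big)=0,\qquad\text{that is,}\qquad \delta\dot\omega_e+\frac{\dot W}{W}\,\delta\omega_e=0 .
\]
The imaginary part gives $\delta\omega_e=0$ at $t=0$. Then $\delta\dot\omega_e=0$ and $\delta\Psi_r=0$ there, and \eqref{im3} gives $\delta T_r=0$. This verifies \eqref{test}.
\end{proof}

\section{Conclusions}
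The angular observability conditions of AC drives have a common cause. A flux error that leaves no trace in the currents must be constant, so it cannot lie along a turning direction. For the unsaturated models considered here, this gives the following sufficient conditions for local weak observability:
\begin{itemize}
\item For an SM with a salient or excited rotor and $\Psi_\Ob\neq0$, it suffices that $\omega_\Ob\neq\omega$. No approximation is involved.
\item If that SM has a coupled field winding whose current is measured, $\omega\neq0$ also suffices.
\item For an IM with $\Psi_r\neq0$, it suffices that $\Psi_r/\gamma$ has nonzero angular velocity, which is condition \eqref{imcond}.
\end{itemize}

\end{document}
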